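# The smoothed patch complexity of multicriteria convex mixed-integer problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Pareto frontier of a continuous convex problem with $K$ criteria can be approximated up to a hypervolume error $\varepsilon$ by $O(\varepsilon^{-(K-1)/2})$ simplices. With discrete variables, the number of required patches can be of order $\varepsilon^{-(K-1)}$. We determine how much randomness in the data is needed to close this gap.

We fix $K$ and the reference box of the hypervolume. We consider convex mixed-integer programs with $m$ bounded discrete variables, each of which has independent, bounded random coefficients with density at most $\phi$ in at least $p\ge1$ criteria. The constraints and the continuous part are arbitrary. Allowing factors polynomial in $m$, $\phi$ and the range of the variables, we prove that the growth exponent of the expected patch complexity in $1/\varepsilon$ is exactly
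$$\max\{(K-1)/2,\ K-1-p\}.$$
The exponent of continuous problems is thus restored if and only if $p\ge (K-1)/2$, even though exponentially many assignments may remain efficient. For $p>(K-1)/2$ and a fixed range of the variables, the bound is $O((m\phi/\varepsilon)^{(K-1)/2})$. We give an algorithm whose expected number of single-criterion subproblems obeys the same upper bounds.

**Keywords:** Multicriteria optimization, mixed-integer programming, patch complexity, smoothed analysis, rate of convergence

**AMS classification:** 90C29, 90C11, 68Q87, 52A27

## 1. Motivation and Concepts

Fixing the discrete variables of a convex mixed-integer program leaves a convex problem, within which solutions can be interpolated. Approximations of the Pareto frontier can therefore be assembled from *patches*, which are convex hulls of solutions with a common discrete assignment. Diessel [1] introduced the *patch complexity*, the least number of patches needed for a given loss in hypervolume. For two criteria he gave an algorithm whose number of iterations is bounded in terms of this quantity.

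Such a guarantee is strong when the patch complexity is small. The experiments in [1] indicate slow growth, and that paper closes with several questions. Which characteristics of a program guarantee a given growth rate? Why is the observed growth slow? What are the right patches and the growth rate for three or more criteria?

For arbitrary programs the answer is discouraging. Discrete variables can encode a fine staircase, which needs about $\varepsilon^{-(K-1)}$ patches. This is the square of the number needed for a continuous convex problem, and a plain grid does equally well. In this paper we study the questions for programs with slightly noisy objective coefficients. We find that the growth rate is governed by one characteristic: the number of criteria in which each discrete variable has a noisy coefficient.

### 1.1. Related work

**Convex and mixed-integer approximation.** The exponent $(K-1)/2$ for convex bodies goes back to Dudley [2] and to Bronshteyn and Ivanov [3]. It also holds for the total number of faces of the approximation [4]. Convergence rates of sandwiching algorithms are given in [5] for two criteria and in [6] for more. For mixed-integer problems with any number of criteria, Eichfelder and Warnow [7] and Lammel, Küfer and Süss [8] give convergent patch-based algorithms. The general bound $O(\varepsilon^{-(K-1)})$ follows from the grid construction of Papadimitriou and Yannakakis [9].

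**Smoothed analysis.** In smoothed analysis [10], an adversary chooses an instance which is then randomly perturbed. For pure integer programs with $K-1$ perturbed linear objectives, the expected number of Pareto optima is polynomial. This was shown by Beier and Vöcking [11] for $K=2$ and by Röglin and Teng [12] for every fixed $K$. Moitra and O'Donnell [13] improved the bound. Brunsch and Röglin [14] obtained $O((m^2\phi)^{K-1})$ for binary variables and quasiconcave densities, and polynomial bounds for perturbations that preserve zero coefficients. Lower bounds are given in [15].

### 1.2. Motivation and goals for our analysis

**Limits of counting arguments.** The results in [11–14] count Pareto optima and allow only one objective to be adversarial. In a mixed-integer program, the discrete variables also influence every objective through the constraints on the continuous variables. Moreover, they often have coefficients in only a few criteria, as is the case for fixed costs.

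Counting efficient assignments cannot work in this situation. If two criteria are unperturbed and equal to $\pm\sum_i2^{-i}d_i$, then all $2^m$ binary assignments $d$ are efficient, whatever noise is present in the other criteria.

**Our approach.** We bound how many assignments compete *locally*. The neighbourhood of the frontier is subdivided into boxes that may be thin in some criteria. The boxes are chosen so that typically only a few assignments reach each of them, and convexity is then used box by box.

### 1.3. Results and Organization of this paper

Section 2 defines simplex patches, the patch complexity $N(\varepsilon)$ for a fixed reference box, and the random model. In this model each of the $m$ discrete variables takes values in $\{0,\dots,\Delta\}$ and is perturbed in at least $p$ criteria, which may depend on the variable. Section 3 presents the algorithm.

In Section 4 we prove, for fixed $K$, $\Delta$ and every $\theta\in[0,(K-1)/2]$ with $\theta<p$, that
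$$\mathbb E\,N(\varepsilon)=O\big((m\phi)^{\theta}\,\varepsilon^{-(K-1-\theta)}\big).$$
The same bound holds for the expected number of subproblems solved by the algorithm. Section 5 gives lower bounds of this form with $\theta=\min\{p,(K-1)/2\}$. They hold up to logarithmic factors, when $m$ and $\phi$ are sufficiently large and $\varepsilon\le 1/(m\phi)$. Together the two bounds determine the growth exponent:

| | no noise | $p=1$ | $p=2$ | $p\ge3$ |
|---|---|---|---|---|
| $K=2$ | 1 | 1/2 | 1/2 | – |
| $K=3$ | 2 | 1 | 1 | 1 |
| $K=4$ | 3 | 2 | 3/2 | 3/2 |
| $K=5$ | 4 | 3 | 2 | 2 |
| $K=6$ | 5 | 4 | 3 | 5/2 |

For up to three criteria, one noisy coefficient per discrete variable already gives the exponent of continuous problems. When $p\le (K-1)/2$, our upper bound exceeds the tabulated exponent by an arbitrarily small amount.

## 2. Patch complexity and smoothed instances

### 2.1. Multicriteria convex mixed-integer problems

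We minimize $K\ge2$ objectives and write $n=K-1$. Inequalities between vectors are componentwise. The all-ones vector is $\mathbf 1$, the indicator vector of $P\subseteq\{1,\dots,K\}$ is $e_P$, and $e_j=e_{\{j\}}$. The Euclidean norm is $|\cdot|$.

The feasible set $X\subseteq\mathbb R^k\times\{0,\dots,\Delta\}^m$, with $m,\Delta\ge1$, is compact. It is convex in the continuous variables $c$ for each fixed assignment $d$ to the discrete variables. The objective vector is
$$f(c,d)=f^0(c,d)+\sum_{i=1}^m d_iw_i ,$$
where $f^0$ is affine and $w_1,\dots,w_m\in\mathbb R^K$. Let $Z=f(X)$ and
$$U_d=\{f(c,d)\mid (c,d)\in X\}+\mathbb R^K_{\ge0},\qquad U=\bigcup_dU_d=Z+\mathbb R^K_{\ge 0}.$$
Each $U_d$ is closed and convex, and it is empty if $d$ is infeasible.

### 2.2. Patch complexity

**Definition 2.1** (Simplex patch). A *simplex patch* is the convex hull of at most $K$ points of a single set $U_d$.

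For $K=2$ these are the segment patches of [1]. A point is *covered* by a union $A$ of patches if it lies in $A+\mathbb R^K_{\ge0}$.

**Definition 2.2** (Difference volume and patch complexity). The *difference volume* $\delta_{\rm vol}(Z,A)$ is the volume of the set of points of $U\cap[0,1]^K$ that are not covered by $A$. The *patch complexity* $N(\varepsilon)$ is the least number of simplex patches whose union $A$ satisfies $\delta_{\rm vol}(Z,A)\le\varepsilon$.

The reference box $[0,1]^K$ is fixed before the random coefficients are drawn. In [1] it is spanned by the ideal and the nadir point, which would be random here. If that box lies in $[0,1]^K$ and has volume $v$, the error in the normalization of [1] is at most $\delta_{\rm vol}(Z,A)/v$.

### 2.3. Smoothed instances

**Definition 2.3** (Smooth instance). Let $0\le p\le K$ and $\phi\ge1$. In a *$(p,\phi)$-smooth instance*, $X$ and $f^0$ are fixed, and the entries $w_{ij}$ of the vectors $w_i$ are independent random variables in $[-1,1]$. For each $i$ there is a set $P_i$ of $p$ criteria such that every $w_{ij}$ with $j\in P_i$ has a density bounded by $\phi$.

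The remaining entries may be constants, in particular zero. The density bound refers to the scaled objectives, so dividing an objective by its range multiplies the bound by that range. Values of $\phi$ proportional to $m$ are therefore typical. By compactness, $N(\varepsilon)$ is lower semicontinuous in the coefficients and hence a random variable.

### 2.4. Upper sets

A set $V$ is an *upper set* if $V+\mathbb R^K_{\ge0}=V$. We use one elementary property of such sets.

**Lemma 2.1** (Thin shells). *Let $V$ be a closed upper set and $h>0$. Let $v$ be a random vector with independent entries, of which those in $P$ have densities bounded by $\phi$. Then*
$$\Pr\big[v\in V\setminus(V+he_P)\big]\le K\phi h .$$
*In particular, $V\setminus(V+he_P)$ has volume at most $Kh$ in every unit cube.*

**Proof.** Pass from $V$ to $V+he_P$ by shifting one coordinate $j\in P$ at a time. Each step removes a set $W\setminus(W+he_j)$, where $W$ is an upper set. This set meets every line parallel to $e_j$ in an interval of length at most $h$. Conditioning on the other entries shows that it contains $v$ with probability at most $\phi h$. For the last statement take $v$ uniform in the cube. ∎

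## 3. The Patch Subdivision Algorithm

The algorithm solves three kinds of *subproblems*:

- scalarizations $\min\{t\mid (c,d)\in X,\ f(c,d)\le a+t\mathbf 1\}$;
- feasibility problems $(c,d)\in X,\ f(c,d)\le z$, possibly with previously found assignments excluded;
- continuous convex problems that project a point onto the intersection of one set $U_d$ with a box.

We assume that these are solved exactly, and we count their number. In Sections 3 and 4, implied constants depend only on $K$, $p$ and the parameters $\theta,\tau$ introduced below.

### 3.1. Approximation inside a box

We first treat a single convex set. The construction is that of Bronshteyn and Ivanov [3]. We keep the triangulation so that the simplices, and not only the vertices, can be counted. The existence of such an approximation also follows from [4].

**Lemma 3.1** (Convex sets). *Let $D\subseteq[0,1]^K$ be nonempty, compact and convex, and let $\eta\in(0,1]$. With $O(\eta^{-n/2})$ projections onto $D$ one can construct $O(\eta^{-n/2})$ simplices in $D$, with at most $K$ vertices each, that cover every point whose Euclidean $\eta$-ball lies in $D$.*

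**Proof.** Triangulate the boundary $\Sigma$ of $[-1,2]^K$ into $O(\eta^{-n/2})$ simplices of diameter less than $\sqrt\eta$. Let $\pi$ be the nearest-point map onto $D$, and put $\nu(x)=x-\pi(x)$. Then $|\nu(x)|\ge1$ on $\Sigma$, and $\langle\nu(x),y-\pi(x)\rangle\le0$ for all $y\in D$. Let $g:\Sigma\to D$ agree with $\pi$ at the vertices and be affine on each simplex. We output the images of the simplices under $g$.

If $x$ and $x'$ lie in the same simplex, then
$$\langle\nu(x),\pi(x)-\pi(x')\rangle\le\langle\nu(x)-\nu(x'),\pi(x)-\pi(x')\rangle\le\langle x-x',\pi(x)-\pi(x')\rangle<\eta ,$$
since $\pi$ is nonexpansive. Averaging over the vertices $x'$ gives $\langle\nu(x),\pi(x)-g(x)\rangle<\eta$.

Now let the $\eta$-ball around $z$ lie in $D$. Then $\langle\nu(x),\pi(x)-z\rangle\ge\eta|\nu(x)|\ge\eta$. Hence $\langle\nu(x),g(x)-z\rangle$ and $\langle\nu(x),x-z\rangle$ are both positive for all $x\in\Sigma$.

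The linear homotopy from $g$ to the inclusion of $\Sigma$ therefore avoids $z$. So $x\mapsto(g(x)-z)/|g(x)-z|$ has degree one and maps onto the unit sphere. In particular $g(x)=z-t\mathbf 1$ for some $x\in\Sigma$ and $t>0$, so $z$ is covered. ∎

When several assignments reach a box, their errors do not add up. A set $U_d$ meets a box $[l,u]$ if and only if $u\in U_d$.

**Lemma 3.2** (Error in a box). *Let $\Gamma=[l,u]$ be a box of positive volume. Rescale it to the unit cube and apply Lemma 3.1 to $U_d\cap\Gamma$ for every $d$ with $u\in U_d$. Then the uncovered part of $U\cap\Gamma$ has volume at most $3K\eta\operatorname{vol}(\Gamma)$.*

**Proof.** Rescaling the coordinates preserves dominance, so assume $\Gamma=[0,1]^K$. Suppose $z\in[\eta,1-\eta]^K$ and $z-\eta\mathbf 1\in U_d$ for some $d$. Then $z+[-\eta,\eta]^K\subseteq U_d\cap\Gamma$, so $z$ is covered. All other points of $U\cap\Gamma$ lie outside $[\eta,1-\eta]^K$ or in $U\setminus(U+\eta\mathbf 1)$. Within $\Gamma$ these sets have volume at most $2K\eta$ and $K\eta$, respectively. ∎

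### 3.2. The subdivision approach

**The grid.** Let $1/h$ be a positive integer, and draw $\xi$ uniformly from $[0,h)^K$, independently of the instance. The cubes $a+[0,h]^K$ with corners $a\in\{0,h,\dots,1\}^K-\xi$ cover $[0,1]^K$. They fall into at most $K2^nh^{-n}$ *diagonals*, which are maximal sequences with corners $a,a+h\mathbf 1,a+2h\mathbf 1,\dots$

A cube is a *boundary cube* if $a\notin U$ and $a+h\mathbf 1\in U$. Along a diagonal there come first the cubes disjoint from $U$, then at most one boundary cube, and then the cubes contained in $U$. One scalarization classifies the entire diagonal. The boundary cubes have total volume at most $K2^nh$.

**Refinement.** Let $p\ge 1$, and let $\mathcal P$ be the family of all sets of $p$ criteria, in a fixed order. Consider a boundary cube with corner $a$. For a point $z$ in this cube and $P\in\mathcal P$, let $z^P$ be the point that agrees with $a$ on $P$ and with $z$ outside $P$. Then
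$$z-he_P\le z^P\le z. \tag{1}$$
The algorithm depends on $h$, a maximal depth $J$ and accuracies $\eta_0,\dots,\eta_J$. These are chosen in Section 4.

**Main Algorithm 1: Patch Subdivision**

For each diagonal of the grid:

1. If it has a cube contained in $U$, output the lower corner of the first such cube as a one-point patch.
2. If it has a boundary cube $\Gamma$, call Refine$(\Gamma,0)$.

**Algorithm 2: Refine$([l,u],j)$**

1. If $l\in U$, output the patch $\{l\}$ and return.
2. If $u^P\notin U$ for all $P\in\mathcal P$, call the box a *leaf* of depth $j$. List all $d$ with $u\in U_d$, output the patches of Lemma 3.2 with $\eta=\eta_j$, and return.
3. If $j=J$, *discard* the box and return.
4. Let $P$ be the first set in $\mathcal P$ with $u^P\in U$. Halve the box in all coordinates outside $P$, which we call a *split of type $P$*. Call Refine$(\Gamma',j+1)$ for each resulting box $\Gamma'$.

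Uncovered points of $U\cap[0,1]^K$ can lie only in leaves and in discarded boxes. Each box needs $O(1)$ subproblems, plus $O(\eta_j^{-n/2})$ for each assignment listed in it. The same bound holds for the number of patches.

### 3.3. The number of boxes

Put $q=K-p$. If $q=0$, then $u^P=a\notin U$, so every boundary cube is a leaf and only depth $0$ occurs. In general, a box of depth $j$ has volume $h^K2^{-qj}$.

**Lemma 3.3** (Number of boxes). *For every $\tau>0$ and every realization of the instance, the number of boxes of depth $j$ is at most*
$$B_j=O\big(h^{-n}2^{(q-1+\tau)j}\big).$$
*Their total volume is $O(h\,2^{-(1-\tau)j})$.*

**Proof.** The case $q=0$ is clear, so let $q\ge1$ and fix a boundary cube. A box $[l,u]$ that is split with type $P$ has $u^P\in U$. It also has $l^P\notin U$, by step 1 and (1).

Consider the boxes obtained from a box $\Gamma$ by $t\ge1$ consecutive splits of type $P$. Their parents are cells of a $q$-dimensional grid on $\Gamma$ with $2^{t-1}$ cells per direction. If a cell $[l,u]$ precedes a cell $[\bar l,\bar u]$ on a diagonal of this grid, then $u^P\le\bar l^{P}$. So at most one cell per diagonal is split with type $P$. The grid has at most $q2^{(q-1)(t-1)}$ diagonals, and each split creates $2^q$ boxes. Hence at most $2q\,2^{(q-1)t}$ boxes are obtained in this way.

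If $u^P\notin U$ holds for a box, it holds for all its descendants. Along a path of the recursion, the types therefore appear in the order of $\mathcal P$. With $T=|\mathcal P|$, there are at most $(j+1)^T$ such sequences of length $j$. Each consists of at most $T$ runs and so yields at most $(2q)^T2^{(q-1)j}$ boxes.

Finally, $(j+1)^T=O(2^{\tau j})$, and there are $O(h^{-n})$ boundary cubes. ∎

## 4. Convergence on smooth instances

### 4.1. Ingredients for the analysis: competing assignments

It remains to bound the number of assignments listed in the leaves. The leaves depend on the random coefficients, so a bound on the expectation at a fixed point is not sufficient. We bound all moments instead.

For a family $(U_d)_d$ of closed upper sets with union $U$, define the *multiplicity*
$$M(z)=\begin{cases}\#\{d\mid z\in U_d\}&\text{if } z-he_P\notin U\text{ for all }P\in\mathcal P,\\ 0&\text{otherwise.}\end{cases}$$
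By (1), the number of assignments listed in a leaf $[l,u]$ is $M(u)$.

The next lemma is in the spirit of the isolation lemmas of [16,12], which treat a single linear objective. Its induction resembles the usual proof of the Sauer–Shelah lemma. Integrating over $z$ allows each variable to be perturbed in different criteria.

**Lemma 4.1** (Moments of the multiplicity). *Let $p\ge1$, let $s\ge1$ be an integer, and put $\Lambda=K(2\Delta+1)^{K+s+2}$. Let $V_d$, for $d\in\{0,\dots,\Delta\}^m$, be fixed closed upper sets, possibly empty. Let $U_d=V_d+\sum_id_iw_i$ with $w_i$ as in Definition 2.3. Then every unit cube $Q$ satisfies*
$$\mathbb E\int_QM(z)^s\,dz\le Kh\,(1+\Lambda\phi h)^m .$$

**Proof.** Let $\mu_m$ be the supremum of the left-hand side over all families, all admissible distributions and all unit cubes. For $m=0$ there is a single set $V$, and $M$ is at most the indicator of $V\setminus(V+he_P)$ for any $P\in\mathcal P$. Lemma 2.1 gives $\mu_0\le Kh$.

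Let $m\ge1$ and write $d=(d',\alpha)$, where $\alpha$ is the last variable. We use the following families indexed by $d'$:
$$U^\alpha_{d'}=V_{(d',\alpha)}+\sum_{i<m}d_iw_i\quad(\alpha=0,\dots,\Delta),\qquad U^*_{d'}=\bigcup_\alpha\big(V_{(d',\alpha)}+\alpha w_m\big)+\sum_{i<m}d_iw_i .$$
Let $M^\alpha$ and $M^*$ be their multiplicities. The union of the sets $U^*_{d'}$ is $U$. Let $U^\alpha$ be the union of the sets $U^\alpha_{d'}$, and put
$$S^\alpha=U^\alpha\setminus(U^\alpha+he_{P_m}).$$
Neither $M^\alpha$ nor $S^\alpha$ depends on $w_m$.

Suppose $M(z)>0$. Since $U^\alpha+\alpha w_m\subseteq U$, we have $z-\alpha w_m-he_P\notin U^\alpha$ for all $\alpha$ and all $P\in\mathcal P$. Consequently
$$M(z)=\sum_\alpha M^\alpha(z-\alpha w_m).$$
If only one summand is nonzero, then $M(z)=M^*(z)$. Otherwise let $\alpha$ index a largest summand, and let $\beta\ne\alpha$ index another nonzero one. Then $M(z)\le(\Delta+1)M^\alpha(z-\alpha w_m)$ and $z-\beta w_m\in S^\beta$. In all cases, therefore,
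$$M(z)^s\le M^*(z)^s+(\Delta+1)^s\sum_{\alpha\ne\beta}M^\alpha(z-\alpha w_m)^s\,\big[z-\beta w_m\in S^\beta\big], \tag{2}$$
where the square brackets denote an indicator.

Integrate (2) over $Q$ and take expectations. Conditionally on $w_m$, the family $U^*$ has the form in the lemma with $m-1$ variables. The first term thus contributes at most $\mu_{m-1}$.

In the term for $(\alpha,\beta)$, substitute $y=z-\alpha w_m$. The point $y$ lies in $Q^+=Q+[-\Delta,\Delta]^K$, so the integral is at most
$$\int_{Q^+}M^\alpha(y)^s\,\big[y+(\alpha-\beta)w_m\in S^\beta\big]\,dy .$$
Now only the indicator depends on $w_m$. As $|\alpha-\beta|\ge1$, the entries of $y+(\alpha-\beta)w_m$ in $P_m$ have densities bounded by $\phi$. By Lemma 2.1, the expectation of the indicator over $w_m$ is at most $K\phi h$.

The set $Q^+$ consists of $(2\Delta+1)^K$ unit cubes. Hence the expectation of the last integral is at most $K\phi h(2\Delta+1)^K\mu_{m-1}$. Summing over the fewer than $(\Delta+1)^2$ pairs gives $\mu_m\le(1+\Lambda\phi h)\mu_{m-1}$. ∎

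**Lemma 4.2** (Listed assignments). *Let $\tau>0$, $s=\lceil K/\tau\rceil$ and $h\le1/(\Lambda m\phi)$. On a $(p,\phi)$-smooth instance with $p\ge 1$, let $L_j$ be the sum of $M(u)$ over all leaves $[l,u]$ of depth $j$. Then*
$$\mathbb E\,L_j=O\big(h^{-n}2^{(q-1+2\tau)j}\big).$$

**Proof.** The upper corner of a leaf of depth $j$ has the form $a+o$, where $a$ is the corner of its boundary cube and
$$o\in\{h2^{-j},\,2h2^{-j},\dots,h\}^K .$$
Different leaves give different pairs $(a,o)$, because their interiors are disjoint.

Fix $o$. As $\xi$ ranges over $[0,h)^K$, the points $a+o$ sweep out disjoint cubes of side $h$ inside $[-1,2]^K$. Lemma 4.1 and $(1+\Lambda\phi h)^m\le3$ give
$$\mathbb E\sum_aM(a+o)^s\le h^{-K}\,\mathbb E\int_{[-1,2]^K}M(z)^s\,dz\le3^{K+1}Kh^{-n}.$$
There are $2^{Kj}$ choices of $o$ and at most $B_j$ leaves of depth $j$. The inequalities of Hölder and Jensen yield
$$\mathbb E\,L_j\le B_j^{1-1/s}\big(2^{Kj}\,3^{K+1}Kh^{-n}\big)^{1/s}.$$
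For $q\ge1$ the claim follows from Lemma 3.3 and $K/s\le\tau$. For $q=0$ only $j=0$ occurs, and the right-hand side is $O(h^{-n})$. ∎

### 4.2. Convergence bound

At depth $j$ there are about $2^{(n-p)j}$ boxes, and their total volume decreases like $2^{-j}$. We can therefore relax the accuracy by a factor of about $2^j$, which lowers the cost per box by $2^{nj/2}$. The threshold $p=n/2$ results from comparing these two rates.

**Main theorem 4.1** (Upper bound). *Let $1\le p\le K$, and let $0\le\theta\le(K-1)/2$ with $\theta<p$. For every $(p,\phi)$-smooth instance and every $\varepsilon\in(0,1)$, the Patch Subdivision Algorithm with the parameters below always returns an approximation with difference volume at most $\varepsilon$. The expected number of patches and subproblems, and hence $\mathbb E\,N(\varepsilon)$, is at most*
$$C\,(m\phi)^\theta\,\varepsilon^{-(K-1-\theta)} .$$
*Here $C$ depends only on $K,p,\theta,\Delta$, and is polynomial in $\Delta$. In particular, for $p>(K-1)/2$ the bound is $C\,(m\phi/\varepsilon)^{(K-1)/2}$.*

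**Proof.** Put $\tau=(p-\theta)/(4K)\le1/4$, and take $s$ and $\Lambda$ as in Lemmas 4.2 and 4.1. Let
$$h_0=1/\lceil\Lambda m\phi\rceil,\qquad\rho=\frac{\varepsilon}{C_1h_0},$$
where $C_1\ge K2^n$ is a constant fixed below. We show that the expected effort is $O(h_0^{-\theta}\varepsilon^{-(n-\theta)})$, which implies the claim.

If $\rho\ge1$, use $h=1/\lceil C_1/\varepsilon\rceil$ and discard all boundary cubes without refining them. The error is at most $K2^nh\le\varepsilon$. The effort is $O(\varepsilon^{-n})$, which is $O(\varepsilon^{-n}\rho^\theta)$ as required.

Now let $\rho<1$ and $h=h_0$. Let $J$ be the least integer with $\rho2^{(1-2\tau)J}\ge1$, and put
$$\eta_j=\min\{1,\ \rho2^{(1-2\tau)j}\}.$$

*Error.* By Lemmas 3.2 and 3.3, the leaves of depth $j$ contribute
$$O\big(\eta_jh2^{-(1-\tau)j}\big)=O(h\rho2^{-\tau j}).$$
The discarded boxes have total volume $O(h2^{-(1-\tau)J})=O(h\rho)$. Summing over $j$ gives $O(h\rho)$, with a constant that does not depend on $C_1$. We choose $C_1$ at least as large as this constant. The error is then at most $C_1h\rho=\varepsilon$.

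*Effort.* For $j\le J$ we have $\frac12\rho2^{(1-2\tau)j}\le\eta_j\le1$. Since $n/2\le n-\theta$,
$$\eta_j^{-n/2}\le\eta_j^{-(n-\theta)}=O\big(\rho^{-(n-\theta)}2^{-(1-2\tau)(n-\theta)j}\big).$$
The effort at depth $j$ is $O((B_j+L_j)\eta_j^{-n/2})$. By Lemmas 3.3 and 4.2 and $q-1=n-p$, its expectation is $O(h^{-n}\rho^{-(n-\theta)}2^{\chi j})$, where
$$\chi=n-p+2\tau-(1-2\tau)(n-\theta)\le\theta-p+2\tau K=-\frac{p-\theta}2<0 .$$
The sum over $j$ converges. Including the $O(h^{-n})$ steps for the diagonals, the expected effort is
$$O(h^{-n}\rho^{-(n-\theta)})=O(h^{-\theta}\varepsilon^{-(n-\theta)}).\qquad∎$$

**Remark 4.1** (Pure integer programs). If each assignment has only one objective vector, one patch per listed assignment suffices. The same proof then works for all $0\le\theta\le K-1$ with $\theta<p$.

The bound transfers to greedy methods in the style of [1], which need no knowledge of $p$ or $\phi$. The argument is the standard one for greedy covering [17].

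**Corollary 4.1** (Greedy patch approximation). *Suppose that each iteration adds a simplex patch which reduces the difference volume by at least $\kappa\in(0,1]$ times the largest reduction possible with one patch. Under the assumptions of Main theorem 4.1, the expected number of iterations needed to reach difference volume $\varepsilon$ is at most*
$$1+C\kappa^{-1}(m\phi)^\theta(\varepsilon/2)^{-(K-1-\theta)}\ln(2/\varepsilon).$$

**Proof.** Let $N=N(\varepsilon/2)$; we may assume $N\ge1$. Suppose the current error is $\varepsilon/2+x$ with $x>0$. The $N$ patches of an optimal approximation together cover a volume of at least $x$ that is not yet covered, so one of them covers at least $x/N$. Each iteration therefore replaces $x$ by at most $(1-\kappa/N)x$. Initially $x\le1$, so $\lceil\kappa^{-1}N\ln(2/\varepsilon)\rceil$ iterations suffice. Now take expectations. ∎

## 5. Establishing optimality of the growth rate

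In this section constants depend only on $K$.

### 5.1. Construction of the instances

We use binary variables. The entries $w_{ij}$ are uniform on $[-\frac1{2\phi},\frac1{2\phi}]$ for $j\le p$ and zero for $j>p$. Given points $y_d\in\mathbb R^K$ and a radius $R\ge0$, let
$$X=\{(c,d)\mid d\in\{0,1\}^m,\ |c-y_d|\le R\},\qquad f^0(c,d)=c .$$
The objective vectors of assignment $d$ form the ball of radius $R$ around
$$z_d=y_d+\sum_id_iw_i .$$
Every $d$ is a vertex of $[0,1]^m$, so $X$ consists exactly of the points of its convex hull with integral $d$. The constraints can thus be taken jointly convex, and linear if $R=0$.

We place the points $y_d$ on a hyperplane. Let $\sigma\in(0,1]$, with $\sigma=1$ if $p=K$, and put
$$L(z)=\sigma\sum_{j\le p}(z_j-\tfrac12)+\sum_{j>p}(z_j-\tfrac12).$$
The coefficient of $z_K$ is $1$. Write $z'$ for the first $n$ coordinates of $z$. Let $\Omega$ and $\Omega_0$ be the cubes in $\mathbb R^n$ with centre $\frac12\mathbf 1$ and side lengths $\frac1{4K}$ and $\frac1{8K}$, and let $\omega=\operatorname{vol}(\Omega_0)$. Then
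$$z'\in\Omega\ \text{ and }\ |L(z)|\le\tfrac38\quad\Longrightarrow\quad z\in[0,1]^K. \tag{3}$$

The noise moves individual points away from the hyperplane. However, some variables have almost no effect on $L$, and changing them produces many nearly lowest points. Dyer and Frieze [18] use variables of small reduced cost in a similar way.

**Lemma 5.1** (A flat frontier). *Let $b\ge8$ be an integer, $m\ge2b$ and $\phi\ge4Km$. Put $\rho=Kb^2/(m\phi)$ and $r=\sigma\rho$. Suppose that $r\le\frac1{4K}$ and $2^b\ge4(2/r)^{2n}$. Then there are points $y_d$ such that, with probability at least $1/2$, the value $\lambda=\min_dL(z_d)$ satisfies $|\lambda|\le1/8$ and*
$$z'-r\mathbf 1\in\Omega\ \text{ and }\ L(z)\ge\lambda+2Kr\quad\Longrightarrow\quad z\ge z_d\text{ for some }d. \tag{4}$$

**Proof.** Choose the vectors $y'_d$ independently and uniformly from $[0,1]^n$, and determine the last coordinate by $L(y_d)=0$. It suffices to prove the claim with the probability taken over both $y$ and $w$, since some fixed choice of $y$ is then at least as good.

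Let $\zeta_i=\sum_{j\le p}w_{ij}$, so that $L(z_d)=\sigma\sum_id_i\zeta_i$. Each coordinate of $\sum_id_iw_i$ has absolute value at most $\frac1{8K}$. In particular $|\lambda|\le1/8$.

The variable $\zeta_i$ is symmetric and unimodal, with $|\zeta_i|\le K/(2\phi)$. Hence $\Pr[|\zeta_i|\le\rho/b]\ge2b/m$. By Chebyshev's inequality, fewer than $b$ indices satisfy $|\zeta_i|\le\rho/b$ with probability at most $2/b\le1/4$.

Otherwise fix $b$ such indices. Changing any subset of them in a minimizer of $L(z_d)$ gives $2^b$ assignments with $L(z_d)\le\lambda+r$. These can be selected as a function of $w$ alone. Given $w$, their points $z'_d$ are independent, and each is uniform on a unit cube that contains $\Omega$.

Put $g=(2/r)^n$. Partition $\Omega$ into at most $g$ equal cubes whose side lies between $r/2$ and $r$. The probability that one of these cubes contains none of the $2^b$ points is at most
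$$g\exp(-2^b/g)\le g^2/2^b\le1/4 .$$

So with probability at least $1/2$, every cube contains such a point. Let $z$ be as in (4), and take $z'_d$ in a cube containing $z'-r\mathbf 1$. Then $z'-2r\mathbf 1\le z'_d\le z'$. The coefficients of $L$ lie in $(0,1]$, so
$$z_K-(z_d)_K\ge L(z)-L(z_d)-2nr\ge2Kr-r-2nr>0 .$$
Thus $z\ge z_d$. ∎

### 5.2. Lower bounds

**Main theorem 5.1** (Lower bound). *There are constants $c_0,C_0>0$, depending only on $K$, with the following property. Let $0\le p\le K$, $m\ge C_0$ and $\phi\ge4Km$.*

*(a) If $m\ge C_0\ln(m\phi)$, there is a $(p,\phi)$-smooth instance with $m$ binary variables such that for all $0<\varepsilon\le1/(m\phi)$,*
$$\mathbb E\,N(\varepsilon)\ge c_0\Big(\frac{m\phi}{\ln^2(m\phi)}\Big)^{(K-1)/2}\varepsilon^{-(K-1)/2}.$$

*(b) If $p<K$, $0<\varepsilon\le1/(m\phi)$ and $m\ge C_0\ln(1/\varepsilon)$, there is a $(p,\phi)$-smooth instance with $m$ binary variables such that*
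$$\mathbb E\,N(\varepsilon)\ge c_0\Big(\frac{m\phi}{\ln^2(1/\varepsilon)}\Big)^{p}\varepsilon^{-(K-1-p)}.$$

**Proof.** We first choose a sufficiently large constant $C'$ and then a sufficiently large $C_0$. In both parts we bound $N(\varepsilon)$ on the event of Lemma 5.1, which loses a factor of $2$ in the expectation.

*Part (b).* Take $R=0$, $b=\lceil C'\ln(1/\varepsilon)\rceil$ and $r=2\varepsilon/(K\omega)$. This determines $\rho$ and $\sigma=r/\rho$. Since $\varepsilon\le1/(m\phi)$, we have $\sigma\le1$ for large $C'$. For large $C_0$ we also have $r\le\frac1{16K}$, and all hypotheses of Lemma 5.1 hold.

By (3) and (4), the slab
$$S=\{z\mid z'\in\Omega_0,\ \lambda+2Kr\le L(z)\le\lambda+3Kr\}$$
lies in $U\cap[0,1]^K$. Its volume is $Kr\omega=2\varepsilon$, so a volume of at least $\varepsilon$ of it must be covered.

A patch of assignment $d$ covers only points $z\ge z_d$. Since $L(z_d)\ge\lambda$, those in $S$ lie in a box with $p$ sides of length $3Kr/\sigma=3K\rho$ and $K-p$ sides of length $3Kr$. Therefore
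$$N(\varepsilon)\ge\frac{\varepsilon}{(3K)^K\rho^p\,r^{K-p}},$$
which gives the claim.

*Part (a).* Take $\sigma=1$ and $b=\lceil C'\ln(m\phi)\rceil$, so that $r=\rho$. Put
$$R=24K^{3/2}\rho,\qquad t=2\varepsilon/\omega .$$
For large $C'$ we have $t\le\rho$. By increasing $C_0$ we can make $\rho$ smaller than any given constant, and Lemma 5.1 applies.

Let $v=(R/\sqrt K)\mathbf 1$ and $\lambda'=\lambda-R\sqrt K$. On the ball of assignment $d$, the function $L$ is minimal at $z_d-v$. Hence $L\ge\lambda'$ on $U$. Applying (4) to $z+v$ shows that $U$ contains every $z$ with $z'\in\Omega_0$ and $L(z)\ge\lambda'+2K\rho$.

For $x\in\Omega_0$, let $H(x)$ be the least value with $(x,H(x))\in U$, and put $z(x)=(x,H(x)+t)$. Then
$$L(z(x))\le\lambda'+3K\rho,\qquad z(x)-2t\mathbf 1\notin U. \tag{5}$$
By (3), the segment from $(x,H(x))$ to $z(x)$ lies in $U\cap[0,1]^K$. If $z(x)$ is uncovered, so is the whole segment. An approximation with difference volume at most $\varepsilon$ thus covers $z(x)$ for a set of $x$ of measure at least $\omega-\varepsilon/t=\omega/2$.

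Consider a patch of assignment $d$. We may assume that its vertices $v_i$ lie in the ball, since lowering them only enlarges the covered region. We claim that every covered point $z=z(x)$ lies within distance $O(\sqrt{\rho t})$ of a vertex.

Move the origin to $z_d$. Let $y=\sum_i\alpha_iv_i\le z$ be a point of the patch. By (5), $\langle\mathbf 1,y\rangle\le-R\sqrt K+3K\rho$. Together with $|y|\le R$, this gives
$$|y+v|^2\le6\sqrt K\,R\rho=\frac{R^2}{4K},\qquad\text{so}\qquad y_j\le-\frac R{2\sqrt K}\ \text{ for all }j. \tag{6}$$
For every $\bar y\le z$, the point $\bar y-2t\mathbf 1$ lies outside the ball by (5). Hence
$$|\bar y|>R-2\sqrt K\,t\qquad\text{for all }\bar y\le z. \tag{7}$$
Applying (7) to $y$ yields
$$\sum_i\alpha_i|v_i-y|^2=\sum_i\alpha_i|v_i|^2-|y|^2\le R^2-|y|^2\le4\sqrt K\,Rt .$$
So $y$ is within distance $O(\sqrt{\rho t})$ of a vertex.

Next suppose that $z_j-y_j\ge8Kt$ for some $j$. Then $\bar y=y+8Kt\,e_j\le z$. Using (6) and $8Kt\le R/(2\sqrt K)$, we obtain
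$$|\bar y|^2\le R^2-8\sqrt K\,Rt+(8Kt)^2\le R^2-4\sqrt K\,Rt\le(R-2\sqrt K\,t)^2 ,$$
which contradicts (7). Thus $|z-y|=O(t)=O(\sqrt{\rho t})$, and the claim follows.

Each patch has at most $K$ vertices, so it covers $z(x)$ for a set of $x$ of measure $O((\rho t)^{n/2})$. Hence $N(\varepsilon)$ is at least a constant times $(\rho\varepsilon)^{-n/2}$. ∎

For $p=0$, part (b) shows that the grid bound $O(\varepsilon^{-(K-1)})$ is tight in the absence of noise. For $p\ge1$ the two main theorems combine as follows.

**Corollary 5.1** (Growth exponent). *Fix $K\ge2$ and $1\le p\le K$. Let $\gamma(K,p)$ be the infimum of all $\gamma$ for which a bound*
$$\mathbb E\,N(\varepsilon)\le\operatorname{poly}(m,\Delta,\phi)\,\varepsilon^{-\gamma}$$
*holds for all $(p,\phi)$-smooth instances and all $\varepsilon\in(0,1)$. Then*
$$\gamma(K,p)=\max\Big\{\frac{K-1}2,\ K-1-p\Big\}.$$
*The infimum is attained if $p>(K-1)/2$.*

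**Proof.** The upper bound and its attainment follow from Main theorem 4.1, by letting $\theta$ approach or equal $\min\{p,(K-1)/2\}$.

Main theorem 5.1(a), with fixed $m$ and $\phi$ and with $\varepsilon\to0$, gives $\gamma(K,p)\ge(K-1)/2$. For $p<K$, apply part (b) with $m=\lceil C_0\ln(1/\varepsilon)\rceil$ and $\phi=4Km$. For small $\varepsilon$, the expected patch complexity is then at least a constant times $\varepsilon^{-(K-1-p)}$, while $m$ and $\phi$ are logarithmic in $1/\varepsilon$. Hence $\gamma(K,p)\ge K-1-p$. ∎

## 6. Conclusion and Future Work

We determined the growth exponent of the expected patch complexity of smooth convex mixed-integer programs, for any fixed number of criteria and a fixed reference box. Each additional criterion in which all discrete variables carry noise lowers the exponent by one, until it reaches the value $(K-1)/2$ of continuous convex problems. Further noise does not lower it. The Patch Subdivision Algorithm achieves these exponents in its number of subproblems, up to an arbitrarily small excess when $p\le(K-1)/2$. We make no claim about the time needed to solve the subproblems.

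Several questions remain open:

- For $p\le(K-1)/2$, can the excess in the exponent be replaced by a logarithmic factor, or removed?
- Our lower bound instances are constructed probabilistically and need not have a short description. Which exponents occur for structured problems such as facility location?
- Do the bounds persist when the reference box is spanned by the random ideal and nadir points?
- The difference volume tolerates coarse approximation in thin regions, and our analysis relies on this. What is the corresponding threshold for the $\varepsilon$-indicator?
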